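\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}

\title{Fictitious Play for Zero-Sum Markov Games\\
without Timescale Separation or Discounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fictitious play converges in zero-sum matrix games. In its known extensions to
zero-sum Markov games, however, players do not optimize against their beliefs.
They play one-shot games whose continuation payoffs are revised much more slowly
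than the beliefs, and the proofs use discounting and give no rate. We show that
neither slow revision nor discounting is needed. In our dynamics each player
takes a logit response, in the whole Markov game, to a weighted frequency of the
opponent's actions. An observation is weighted by the inverse of how often the
player expects to visit the current state. With these weights the Nikaido--Isoda
function, used by Shen, Yang and Chen as a penalty for bilevel reinforcement
learning, becomes a Lyapunov function along a single trajectory. In every
irreducible zero-sum game, with discounted or long-run average payoff, beliefs
approach the Nash equilibria almost surely, and their expected gap is
$\Oc(t^{-1/2})$ uniformly in the discount factor. We also treat arbitrary
opponents, reducible games, unknown models and a fixed logit temperature.
\end{abstract}

\section{Introduction}

Fictitious play (FP) \citep{brown} is the oldest explanation of how an
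equilibrium can arise from learning. Each player assumes that the opponent is
stationary, estimates the opponent's strategy from past actions, and acts
optimally against the estimate. In zero-sum matrix games the estimates approach
the Nash equilibria \citep{robinson}. With smoothed responses they converge to
the equilibrium of the regularized game \citep{hs}.

In a Markov game \citep{shapley}, a stationary belief about the opponent defines
a Markov decision process (MDP). Brown's principle asks the player to solve this
MDP and follow the solution. We call such a player \emph{farsighted}. The
classical proofs do not apply to farsighted players, because the payoff is
neither linear nor concave in a stationary policy. Passing to occupancy measures
does not remove the difficulty, because both players move the state.

Existing convergence theorems avoid farsighted responses
\citep{lpx,spo,bl1,bl2}. The players keep separate estimates of continuation
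payoffs, run FP in the resulting one-shot game at each state, and revise the
estimates on a slower timescale. The slow process then follows Shapley's value
iteration, which is a contraction. This method has three costs. Players act on
continuation payoffs that disagree with their current beliefs. The contraction
is lost under the long-run average payoff. Finally, the guarantees are
asymptotic. This leaves a basic question.
\begin{center}
\large\textsf{Is there a convergent fictitious play for farsighted players\\
in zero-sum Markov games, with or without discounting?}
\end{center}

We construct one. Our starting point is an observation of Shen, Yang and Chen
\citep[Section 5.2]{syc}, made for a different purpose. They use the
Nikaido--Isoda (NI) function, the sum of the two best-response values, to
penalize an equilibrium constraint. They show that its gradient consists of
policy gradients taken \emph{against the best responses}, and that it is
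gradient dominated even though it is not convex.

These best responses are what farsighted players compute. In the gradient, the
belief of player $i$ at state $s$ is multiplied by $d_i(s)$, the frequency with
which player $i$ expects to visit $s$. The two players expect different
frequencies, and this prevents their rewards from cancelling. But each player
knows its own $d_i$ and can divide its step size by it. The rewards then cancel,
and the NI function decreases at a rate proportional to its value.

\subsection{Our contributions}

We propose occupancy-weighted fictitious play (OWFP). The rule is the same for
both players, stores no value estimates, and makes no use of the opponent's
payoff. With one state it is ordinary smooth FP. Table~\ref{tab:main} lists its
guarantees. To our knowledge, it is the first FP with farsighted players that is
proved to converge in all irreducible zero-sum Markov games. We also know of no
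earlier FP for these games that converges along a single trajectory under the
average payoff, or that has a rate independent of the discount factor.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
 & Setting & Quantity (in expectation) & Rate\\
\midrule
Theorem~\ref{thm:main} & irreducible, $\gamma\le1$ & Nash gap of current beliefs & $t^{-1/2}$\\
Theorem~\ref{thm:one}(a) & irreducible, $\gamma=1$, any opponent & shortfall from best-response value & $t^{-1/2}$\\
Theorem~\ref{thm:one}(b) & any game, $\gamma<1$ & average Nash gap at visited states & $t^{-1/3}$\\
Theorem~\ref{thm:unknown} & irreducible, $\gamma\le1$, unknown model & Nash gap of current beliefs & $t^{-1/7}$\\
Theorem~\ref{thm:fixed} & irreducible, $\gamma\le1$, fixed temperature & squared error of beliefs and play & $t^{-1}$\\
\bottomrule
\end{tabular}
\caption{Guarantees after $t$ rounds. The case $\gamma=1$ is the long-run average payoff.}
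\label{tab:main}
\end{table}

\subsection{Related works}

\textbf{FP in Markov games.} Vrieze and Tijs \citep{vt} use FP to compute
discounted values offline. Schoenmakers, Flesch and Thuijsman \citep{sft} define
FP under the average payoff and give a general-sum example in which it fails.
Perkins \citep{perkins} treats zero-sum games under a restriction on the discount
factor. Leslie, Perkins and Xu \citep{lpx} prove convergence of continuous-time
dynamics with slow continuation payoffs. They also learn the limiting value by
raising the discount factor still more slowly.

The closest results are those of Sayin, Parise and Ozdaglar \citep{spo} and of
Baudin and Laraki \citep{bl1,bl2}. They prove asymptotic convergence of
discrete-time, two-timescale FP in discounted games, with known or unknown
models. For a fixed ratio of the two learning rates, the zero-sum guarantee of
\citep{bl1} has an error proportional to that ratio. As noted in \citep{spo}, the
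single-timescale Hyper-Q rule \citep{tesauro} comes with no guarantee. See
\citep{osz} for a survey.

\medskip\noindent\textbf{Finite-time independent learning.} Chen et al.\
\citep{chen} obtain an $\tilde\Oc(\epsilon^{-8})$ sample bound by running
smoothed best responses inside an outer value iteration. Other uncoupled
algorithms with last-iterate rates appear in \citep{cai,zhang}, and \citep{cai}
also measures convergence along the visited path. These works concern discounted
games. They do not let a player see the opponent's actions, so their rates are
not directly comparable with ours.

\medskip\noindent\textbf{Gap functions and occupancy weights.} The duality gap is
the classical Lyapunov function in matrix games \citep{harris,hs}. Smooth FP, its
consistency and its vanishing-temperature form are due to \citep{fk,fl,bf}.
Recent uses of the gap in dynamic games include bilevel optimization
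\citep{syc,zkl} and finite-horizon planning \citep{esd}. Dividing a policy
gradient by the state occupancy is familiar from natural policy gradient
\citep{kakade}. Extensive-form FP weights its averages by reach probabilities
\citep{hls}, using the bilinearity of the sequence form. Our weights are applied
by the observer and need no bilinear representation.

\section{Problem Formulations}\label{sec:form}

This section defines the game and then the response of a farsighted player.

\subsection{Zero-sum Markov game formulation}

The game has finite sets of states $\Sc$ and actions $\Ac_1,\Ac_2$, rewards
$r_1=-r_2$ with values in $[-1,1]$, a transition kernel $P$, and a discount
factor $\gamma\in(0,1]$. We denote the opponent of player $i$ by $-i$. In
$r_i(s,a,b)$ and $P(\cdot|s,a,b)$, the action $a$ belongs to the player under
discussion and $b$ to the opponent. Both maps extend multilinearly to mixed
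actions. Let $A=\max_i|\Ac_i|$, and let $H$ be the Shannon entropy. For
$k\in\mathbb R^\Sc$, let $\bar k$ be its mean over states and $\|k\|$ its maximum
norm. For policies we use $\|x\|=\max_s\|x(s)\|_1$.

For stationary policies $\pi_i\in\Pi_i=\Delta(\Ac_i)^\Sc$, the normalized value
from state $s$ is
\[
V_i^\pi(s)=(1-\gamma)\,\E\sum_{t\ge1}\gamma^{t-1}r_{i,t}\quad(\gamma<1),\qquad
V_i^\pi(s)=\lim_{T\to\infty}\frac1T\,\E\sum_{t=1}^Tr_{i,t}\quad(\gamma=1),
\]
where $r_{i,t}$ is the reward in round $t$. Write
$V_i^*(y;s)=\max_{x\in\Pi_i}V_i^{x,y}(s)$ for the best-response value against
$y\in\Pi_{-i}$. The NI function, or Nash gap, is
\[
\psi(\pi;s)=V_1^*(\pi_2;s)+V_2^*(\pi_1;s)\ge0 .
\]
It vanishes at all states exactly when $\pi$ is a stationary Nash equilibrium.

\begin{assumption}[Irreducibility]\label{asp}
Every deterministic stationary joint policy induces an irreducible Markov chain.
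\end{assumption}

Throughout, either $\gamma<1$ or Assumption~\ref{asp} holds. Hitting times count
at least one transition, so they include return times.

\begin{lemma}[Hitting times]\label{lem:hit}
(a) Under Assumption~\ref{asp} there is an integer $N$ such that, given any
history up to $s_t$ and any behavior of the players, each state appears among
$s_t,\dots,s_{t+N-1}$ with probability at least $1/2$.

(b) Under the kernel $\gamma P+(1-\gamma)/|\Sc|$ and any stationary joint policy,
all expected hitting times are at most $D$. Here $D=2N|\Sc|$ under
Assumption~\ref{asp}, and $D=\lceil|\Sc|/(1-\gamma)\rceil$ otherwise.
\end{lemma}

Appendix~\ref{app:hit} gives the proof. The letter $C$ denotes a constant that
may change from line to line. It depends only on $|\Sc|$, $A$, $D$, the step-size
constant $c$ and, in Section~\ref{sec:fixed}, the temperature. Under
Assumption~\ref{asp} it is therefore independent of $\gamma$.

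\subsection{Farsighted responses}

A \emph{model} is an MDP $m=(f,p)$ with rewards $f(s,a)$ and transitions
$p(\cdot|s,a)$. A belief $y\in\Pi_{-i}$ gives player $i$ the model $m_i(y)$
defined by
\[
f(s,a)=r_i(s,a,y(s)),\qquad p(\cdot|s,a)=P(\cdot|s,a,y(s)).
\]
For a policy $x$, let $M_x(s,s')=\gamma\sum_ax(a|s)p(s'|s,a)+(1-\gamma)/|\Sc|$.
We call $m$ \emph{regular} if $|f|\le1+\log A$ and every $M_x$ has expected
hitting times at most $8D$. By Lemma~\ref{lem:hit}, every $m_i(y)$ is regular.

At temperature $\tau\in[0,1]$, the player solves for a scalar $g$ and a vector
$h$ with $\bar h=0$ in
\begin{equation}\label{eq:bell}
g+h(s)=\max_{w\in\Delta(\Ac_i)}\Big\{\sum_aw(a)q(s,a)+\tau H(w)\Big\},\qquad
q(s,a)=f(s,a)+\gamma\,p(\cdot|s,a)^\top h .
\end{equation}
This form of the Bellman equation covers both payoff criteria. Three quantities
are derived from it.
\begin{itemize}
\item The \emph{response} $\sigma$ attains the maximum. For $\tau>0$ we have
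$\sigma(a|s)\propto e^{q(s,a)/\tau}$.
\item The \emph{value} is $u(s)=g+(1-\gamma)h(s)$, so that $\bar u=g$.
\item The \emph{expected occupancy} $d$ is the stationary distribution of
$M_\sigma$. For $\gamma<1$ it is the discounted occupancy from a uniform initial
state. For the model $m_i(y)$, the return-time formula gives $d(s)\ge1/D$.
\end{itemize}

\section{The Nikaido--Isoda Function as a Potential}\label{sec:ni}

We first differentiate the best-response value. We then find a descent direction
for the NI function that the players can follow by observing each other.

\subsection{Differentiability of the best-response value}

Let $\|m-m'\|=\max_{s,a}\{|f(s,a)-f'(s,a)|+\|p(\cdot|s,a)-p'(\cdot|s,a)\|_1\}$.
Primes mark the quantities that belong to $(m',\tau')$.

\begin{lemma}[Sensitivity]\label{lem:sens}
Let $m,m'$ be regular, let $\tau,\tau'\in[0,1]$, and put $\delta=\|m-m'\|$.

(a) Equation \eqref{eq:bell} has a unique solution, and $|g|+\|h\|\le C$. The
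vector $u$ is the optimal normalized value in $m$ when the reward includes the
bonus $\tau H$. The number $g$ is nondecreasing in $\tau$, and
$|g'-g|+\|h'-h\|\le C(\delta+|\tau'-\tau|)$.

(b) If $\tau'=\tau>0$, then $\|\sigma'-\sigma\|+\|d'-d\|\le C\delta/\tau$.

(c) If $\tau'=\tau>0$, then
\[
\Big|g'-g-\sum_{s,a}d(s)\sigma(a|s)\big[(f'-f)(s,a)
+\gamma\,(p'-p)(\cdot|s,a)^\top h\big]\Big|\le C\delta^2/\tau .
\]
\end{lemma}

Appendix~\ref{app:sens} gives the proof. Part (c) is the best-response gradient
formula of \citep{syc}, extended to $\gamma=1$ and given a remainder that is
uniform in $\gamma$.

\subsection{The smoothed NI function and its landscape property}

Fix $\tau>0$ and beliefs $\pi=(\pi_1,\pi_2)$. Let $g_i,h_i,\sigma_i,u_i,d_i$
belong to $m_i(\pi_{-i})$, and put
\[
Q_i(s,a,b)=r_i(s,a,b)+\gamma P(\cdot|s,a,b)^\top h_i,\qquad \Psi(\pi)=g_1+g_2 .
\]
By Lemma~\ref{lem:sens}(a),
$\psi(\pi;s)\le u_1(s)+u_2(s)\le\psi(\pi;s)+2\tau\log A$. Thus $\Psi$ is a
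smoothed NI function, averaged over states.

\begin{lemma}[Gradient dominance along the responses]\label{lem:dom}
Let $\nu$ be the stationary distribution of $\gamma P+(1-\gamma)/|\Sc|$ under
$(\sigma_1,\sigma_2)$, and let
\[
\xi_{-i}(s)=\frac{\nu(s)}{d_i(s)}\big(\sigma_{-i}(s)-\pi_{-i}(s)\big),\qquad i=1,2.
\]
Then
$\langle\nabla\Psi(\pi),\xi\rangle
=-\Psi(\pi)+\tau\sum_s\nu(s)\big[H(\sigma_1(s))+H(\sigma_2(s))\big]$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:bell} reads
\begin{equation}\label{eq:plug}
Q_i(s,\sigma_i(s),\pi_{-i}(s))=g_i+h_i(s)-\tau H(\sigma_i(s)).
\end{equation}
The factor $d_i(s)$ in Lemma~\ref{lem:sens}(c) cancels against the denominator
of $\xi_{-i}(s)$. Hence the derivative of $g_i$ along $\xi$ is
\[
\sum_s\nu(s)\big[Q_i(s,\sigma_i(s),\sigma_{-i}(s))-h_i(s)-g_i+\tau H(\sigma_i(s))\big].
\]
The terms containing $h_i$ sum to zero, because $\nu$ is stationary and
$\bar h_i=0$. The rewards cancel when we add the two players.
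\end{proof}

The gradient dominance inequality of \citep{syc} says that some feasible
direction decreases the NI function, with a constant proportional to $1-\gamma$.
Lemma~\ref{lem:dom} exhibits a direction that remains valid at $\gamma=1$. Its
form also suggests a learning rule. Play supplies samples of the opponent's
response at the states that are visited, and player $i$ only has to supply the
factor $1/d_i(s)$.

\section{An Occupancy-weighted Fictitious Play Algorithm}\label{sec:alg}

\subsection{The algorithm and its convergence}

Algorithm~\ref{alg} runs along one trajectory, with no resets. The players
randomize independently, and $e_b$ denotes the point mass at $b$. Each round
requires the solution of one MDP and one linear system. The cap $1/2$ on the step
is inactive once $\eta_t\le1/(2D)$.

\begin{algorithm}[h]
\caption{OWFP: Occupancy-weighted fictitious play, for player $i$}\label{alg}
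\begin{algorithmic}[1]
\STATE Choose any belief $\pi_{-i,1}$, step sizes $\eta_t$ and temperatures $\tau_t$.
\FOR{$t=1,2,\dots$}
\STATE Solve the model $m_i(\pi_{-i,t})$ at temperature $\tau_t$ to obtain $\sigma_{i,t}$ and $d_{i,t}$.
\STATE Play $a_t\sim\sigma_{i,t}(s_t)$ and observe the opponent's action $b_t$.
\STATE Set $\alpha=\min\{1/2,\ \eta_t/d_{i,t}(s_t)\}$.
\STATE Set $\pi_{-i,t+1}(s_t)=(1-\alpha)\pi_{-i,t}(s_t)+\alpha e_{b_t}$, and keep the belief at other states.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\E_t$ be expectation given the history up to and including $s_t$. Let
$g_{i,t},h_{i,t},u_{i,t}$ belong to $m_i(\pi_{-i,t})$ and $\tau_t$. We track the
potential
\[
Z_{i,t}=g_{i,t}-\gamma\eta_t\,h_{i,t}(s_t).
\]
Its second term is the usual Poisson-equation correction for Markovian noise. It
replaces the averaging over $\nu$ in Lemma~\ref{lem:dom}.

\begin{lemma}[One-step drift]\label{lem:drift}
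Let $\eta_t=ct^{-\theta}$ and $\tau_t=t^{-\beta}$ with $\theta,\beta\in(0,1]$.
Suppose that in round $t$ player $i$ samples from a distribution within
$\ell_1$-distance $C\tau_t$ of $\sigma_{i,t}(s_t)$. Suppose also that its step
$\alpha\in(0,1]$ is fixed before the actions are drawn and satisfies
$|\alpha d_{i,t}(s_t)-\eta_t|\le C\eta_t\tau_t$. Then, against any opponent,
\[
\E_tZ_{i,t+1}\le Z_{i,t}+\eta_t\big(\E_tr_{i,t}-u_{i,t}(s_t)\big)
+C\eta_t\big(\tau_t+\eta_t/\tau_t\big).
\]
\end{lemma}

Appendix~\ref{app:drift} gives the proof. Adding the inequalities of the two
players removes the rewards and leads to our main result.

\begin{theorem}[Convergence of OWFP]\label{thm:main}
Let Assumption~\ref{asp} hold and let $\gamma\in(0,1]$. Suppose both players run
Algorithm~\ref{alg} with $\eta_t=c/t$ and $\tau_t=t^{-1/2}$. For every $c>0$,
almost surely $\max_s\psi(\pi_t;s)\to0$, and the beliefs $\pi_t$ converge to the
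set of stationary Nash equilibria. If $c\ge8N$, or if $\gamma=1$ and $c\ge1$, then
\[
\E\max_s\psi(\pi_t;s)\le Ct^{-1/2}\qquad\text{for all }t\ge1 .
\]
\end{theorem}

Appendix~\ref{app:main} gives the proof.

\begin{remark}[Episodic play]
Take any discounted game, and restart it after each round with probability
$1-\gamma$ from a distribution $\rho$ of full support. The resulting game
satisfies Assumption~\ref{asp}. Its stationary distributions are the discounted
occupancies from $\rho$, so its average payoff is the normalized discounted value
from $\rho$. Theorem~\ref{thm:main} therefore applies with $\eta_t=1/t$ and no
condition on $P$.
\end{remark}

\subsection{Arbitrary opponents and reducible games}

Lemma~\ref{lem:drift} concerns a single player, and for $\gamma<1$ it does not
use Assumption~\ref{asp}. This yields three further guarantees.

\begin{theorem}[Guarantees for one player]\label{thm:one}
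Suppose player $i$ runs Algorithm~\ref{alg}.

(a) Let Assumption~\ref{asp} hold, and let $\gamma=1$, $\eta_t=1/t$ and
$\tau_t=t^{-1/2}$. Against any opponent and for any $s$,
\[
\E\,\frac1T\sum_{t=1}^Tr_{i,t}\ \ge\ \E\,V_i^*(\pi_{-i,T+1};s)-CT^{-1/2}.
\]

(b) Let the game be arbitrary, and let $\gamma<1$, $\eta_t=t^{-2/3}$ and
$\tau_t=t^{-1/3}$. Against any opponent,
\[
\frac1T\sum_{t=1}^T\E\big[V_i^*(\pi_{-i,t};s_t)-r_{i,t}\big]\le CT^{-1/3}.
\]
If both players use this rule, then
$\frac1T\sum_{t=1}^T\E\,\psi(\pi_t;s_t)\le CT^{-1/3}$.

(c) Let Assumption~\ref{asp} hold, and use the parameters of
Theorem~\ref{thm:main}. If the opponent follows a stationary policy $y$, then
$\pi_{-i,t}\to y$ almost surely.
\end{theorem}

Appendix~\ref{app:one} gives the proof. Part (a) extends the consistency of
smooth FP \citep{fl,bf}. Mannor and Shimkin \citep{ms} show that the
best-response value against the \emph{unweighted} action frequencies cannot be
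guaranteed in general. By (a), it can be guaranteed against the weighted
frequencies.

\subsection{Unknown rewards and transitions}

Suppose the players observe states, actions and their own rewards, but do not
know $r_i$ or $P$. Let $n_t$ count occurrences before round $t$. Each player
records the rewards seen so far, uses $0$ for the others, and sets
\[
\hat P_t(s'|s,a,b)=\frac{n_t(s,a,b,s')+1}{n_t(s,a,b)+|\Sc|}.
\]
The player computes the response and the expected occupancy in this estimated
game. Both are well defined because $\hat P_t>0$. With probability $\tau_t$ the
player takes a uniformly random action in place of the response.

\begin{theorem}[Convergence with an unknown model]\label{thm:unknown}
Suppose both players use this variant with $\eta_t=c/t$ and $\tau_t=t^{-1/7}$.
Then Theorem~\ref{thm:main} holds with the rate $t^{-1/7}$ in place of $t^{-1/2}$.
\end{theorem}

Appendix~\ref{app:unknown} gives the proof.

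\section{Fictitious Play with a Fixed Temperature}\label{sec:fixed}

So far the convergence statements concern beliefs. At a fixed temperature, the
policies that are actually played converge as well.

\subsection{Formulation}

Fix $\tau\in(0,1]$. As in \citep{syc}, we regularize the game so that it remains
zero-sum. Player $i$ receives $r_i+\tau H(\pi_i(s))-\tau H(\pi_{-i}(s))$ in each
round, and $V_{i,\tau}^\pi$ denotes the normalized value. In this section the
reward of the model $m_i(y)$ is accordingly
\[
f(s,a)=r_i(s,a,y(s))-\tau H(y(s)).
\]
This model is regular. The NI function of the regularized game is
$\psi_\tau(\pi;s)=u_1(s)+u_2(s)\ge0$, and its zeros are the stationary equilibria
of that game. Algorithm~\ref{alg} is otherwise unchanged.

\subsection{Convergence of beliefs and of play}

\begin{theorem}[Convergence at a fixed temperature]\label{thm:fixed}
Let Assumption~\ref{asp} hold and let $\gamma\in(0,1]$. The regularized game has
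a unique stationary equilibrium $\pi^*$. Suppose both players run
Algorithm~\ref{alg} with $\eta_t=c/t$ and $\tau_t=\tau$. For every $c>0$, almost
surely $\pi_t\to\pi^*$ and $\sigma_t\to\pi^*$. If $c\ge8N$, then
\[
\E\Big[\max_s\psi_\tau(\pi_t;s)
+\sum_i\big(\|\pi_{i,t}-\pi_i^*\|^2+\|\sigma_{i,t}-\pi_i^*\|^2\big)\Big]\le C/t .
\]
\end{theorem}

Appendix~\ref{app:fixed} gives the proof. For logit responses, this extends the
zero-sum theorem of Hofbauer and Sandholm \citep{hs} to Markov games. The step
size is the only parameter that varies with time.

\section{Concluding Remarks}

Farsighted players learn the equilibria of irreducible zero-sum Markov games if
they weight each observation by the inverse of its expected occupancy. The proof
uses the gradient of the NI function in place of Shapley's contraction, which is
why it covers the average payoff.

The results have three limits. First, responses are smoothed, and we prove
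nothing for $\tau_t\equiv0$. Second, the proofs depend on the weights and do not
apply to plain visit counts. Third, convergence at every state needs
Assumption~\ref{asp}, which is stronger than the condition in \citep{spo} that
every state is visited infinitely often. Without it we obtain only the guarantee
along the path in Theorem~\ref{thm:one}(b).

\clearpage
\appendix

\section{Preliminary results}

In the appendix, ``large $t$'' means $t\ge C$. All tracked quantities are
bounded, so earlier rounds affect only the constants.

\begin{lemma}[Span bound]\label{lem:span}
Let $M$ be a stochastic matrix with expected hitting times at most $L$. Suppose
$z\one+k\le\epsilon\one+Mk$ for scalars $z,\epsilon$ and a vector $k$. Then
$z\le\epsilon$. If also $z\ge-\epsilon$, then $\max k-\min k\le2L\epsilon$.
\end{lemma}

\begin{proof}
For the first claim, evaluate the inequality where $k$ is largest. For the
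second, note that $k(s_j)+2\epsilon j$ is a submartingale along the chain.
Stopping it when it reaches $s'$ gives $k(s)\le k(s')+2L\epsilon$.
\end{proof}

\begin{lemma}[From drift to convergence]\label{lem:conv}
Let Assumption~\ref{asp} hold, and let $\kappa>0$ and $\beta\in(0,1]$. Let
$G_t\in[0,C]^\Sc$, $Z_t\in\mathbb R$ and $\omega_t\ge0$ be adapted. Suppose that
for large $t$,
\begin{gather*}
|Z_t-\bar G_t|\le C/t,\qquad \E\|G_{t+1}-G_t\|\le Ct^{-\beta},\qquad
\E\,\omega_t\le Ct^{-1-\beta},\\
\E_tZ_{t+1}\le Z_t-\frac{\kappa}{t}\,G_t(s_t)+\omega_t .
\end{gather*}
Then $\|G_t\|\to0$ almost surely, and $\E\|G_t\|\le Ct^{-\beta'}$ for some
$\beta'\in(0,\beta]$, where $C$ may also depend on $\kappa$ and $\beta$. One can
take $\beta'=\beta$ if $\kappa|\Sc|\ge8N$. One can also do so if every $G_t$ is a
constant vector and $\kappa>\beta$.
\end{lemma}

\begin{proof}
Sum the drift inequality over $j=t,\dots,t+N-1$, and use $\kappa/j\ge\kappa/(2t)$
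for $t\ge N$. Since $G_t\ge0$, Lemma~\ref{lem:hit}(a) gives
\[
\sum_j\E\,G_j(s_j)\ge\sum_j\E\,G_t(s_j)-Ct^{-\beta}
\ge\frac{|\Sc|}{2}\,\E\,\bar G_t-Ct^{-\beta}.
\]
Put $z_t=\E Z_t$ and $\lambda=\kappa|\Sc|/4$. For large $t$ we obtain
\begin{equation}\label{eq:rec}
z_{t+N}\le(1-\lambda/t)z_t+Ct^{-1-\beta}.
\end{equation}
If every $G_t$ is a constant vector, one step already gives \eqref{eq:rec} with
$1$ in place of $N$ and $\lambda=\kappa$.

Take any $\beta'\in(0,\beta]$ with $\beta'N<\lambda$. The stated conditions allow
$\beta'=\beta$. Choose $K\ge C/(\lambda-\beta'N)$ such that $z_t\le Kt^{-\beta'}$
holds at $N$ consecutive large times $t\ge\lambda$. The bound then propagates,
because
\[
z_{t+N}\le Kt^{-\beta'}(1-\beta'N/t)\le K(t+N)^{-\beta'} .
\]
Hence $\E\|G_t\|\le|\Sc|\,\E\bar G_t\le Ct^{-\beta'}$.

By \citep{rs}, if $X_t,\omega_t\ge0$ are adapted, $\E_tX_{t+1}\le X_t+\omega_t$
and $\sum_t\omega_t<\infty$ almost surely, then $X_t$ converges almost surely.
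Taking $X_t=Z_t+C$ shows that $\bar G_t$ converges almost surely. Its limit is
zero by Fatou's lemma.
\end{proof}

\section{Proofs in Sections \ref{sec:form} and \ref{sec:ni}}

\subsection{Proof of Lemma \ref{lem:hit}}\label{app:hit}

(a) Fix a target $s^*$. Let $W_0=\{s^*\}$, and obtain $W_{k+1}$ from $W_k$ by
adding every state $s$ with $P(W_k|s,a,b)>0$ for all $(a,b)$. Suppose these sets
stop growing at some $W\ne\Sc$. Then each state outside $W$ has a joint action
that avoids $W$. A deterministic policy using those actions contradicts
Assumption~\ref{asp}. So, under any behavior, $s^*$ is reached within $|\Sc|$
steps with probability at least $p_{\min}^{|\Sc|}$, where $p_{\min}$ is the least
positive entry of $P$. Repeating this bound gives $N$.

(b) View each transition as a uniform restart with probability $1-\gamma$, and as
a step of $P$ otherwise. For $\gamma<1$ this gives the bound $|\Sc|/(1-\gamma)$.
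Under Assumption~\ref{asp}, consider $N$ transitions. If one of them is a
restart, the first restart hits the target with probability $1/|\Sc|$. If none
is, the target is hit with probability at least $1/2$ by (a). Each block of $N$
transitions therefore succeeds with probability at least $1/(2|\Sc|)$. \qed

\subsection{Proof of Lemma \ref{lem:sens}}\label{app:sens}

For a policy $x$, put $F_x(s)=\sum_ax(a|s)f(s,a)+\tau H(x(s))$. Let $d^x$ be the
stationary distribution of $M_x$, which is positive. Since $\bar h=0$, equation
\eqref{eq:bell} is equivalent to $g\one+h=\max_x(F_x+M_xh)$.

\medskip\noindent(a) Choose $x$ to maximize the continuous function
$(d^x)^\top F_x$, and let $g$ be the maximum. Solve the Poisson equation
$g\one+h=F_x+M_xh$ with $\bar h=0$. Let $x'$ be greedy for $h$, so that
$F_{x'}+M_{x'}h\ge g\one+h$. If this were strict at some state, averaging with
$d^{x'}$ would contradict the choice of $x$. So a solution exists.

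Any solution satisfies $g=d^\top F_\sigma$, and $g\ge(d^x)^\top F_x$ for all $x$.
Thus $|g|\le C$, the number $g$ is nondecreasing in $\tau$, and it is the optimal
value when $\gamma=1$. When $\gamma<1$, the vector
$u/(1-\gamma)=h+g\one/(1-\gamma)$ solves the discounted Bellman equation, so $u$
is again the optimal normalized value. Lemma~\ref{lem:span} and $\bar h=0$ give
$\|h\|\le C$.

Next, subtract $g\one+h\ge F_{\sigma'}+M_{\sigma'}h$ from
$g'\one+h'=F'_{\sigma'}+M'_{\sigma'}h'$. This gives
\[
(g'-g)\one+(h'-h)\le\epsilon\one+M'_{\sigma'}(h'-h),\qquad
\epsilon=C(\delta+|\tau'-\tau|).
\]
The same holds with the two models exchanged. Lemma~\ref{lem:span} first gives
$|g'-g|\le\epsilon$, and then $\|h'-h\|\le16D\epsilon$. The case $\epsilon=0$
proves uniqueness.

\medskip\noindent(b) By (a), $\max_{s,a}|q'-q|\le C\delta$. The logit map is
$(2/\tau)$-Lipschitz from $\ell_\infty$ to $\ell_1$, so
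$\|\sigma'-\sigma\|\le C\delta/\tau$. Hence the rows of $M'_{\sigma'}-M_\sigma$
have $\ell_1$-norm at most $C\delta/\tau$. For a state $s$, solve
$k-M_\sigma k=e_s-d(s)\one$ with $\bar k=0$. Lemma~\ref{lem:span} gives
$\|k\|\le16D$. The claim follows from
$d'(s)-d(s)=d'^\top(M'_{\sigma'}-M_\sigma)k$.

\medskip\noindent(c) Let $\Lambda(s,a)$ be the bracket in the statement. By (a),
\[
q'(s,a)-q(s,a)=\Lambda(s,a)+\gamma\,p(\cdot|s,a)^\top(h'-h)+\Oc(\delta^2).
\]
The maximum in \eqref{eq:bell} equals $\tau\log\sum_ae^{q(s,a)/\tau}$. Its
gradient in $q(s,\cdot)$ is $\sigma(s)$. Its second derivative along a vector $v$
is a variance of $v$ divided by $\tau$, hence at most $\|v\|_\infty^2/\tau$.
Since $h'-h$ has mean zero, Taylor's formula gives
\[
(g'-g)+(h'-h)(s)=\sum_a\sigma(a|s)\Lambda(s,a)+[M_\sigma(h'-h)](s)+\Oc(\delta^2/\tau).
\]
Averaging with $d$ cancels the terms in $h'-h$. \qed

\section{Proofs in Section \ref{sec:alg}}

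\subsection{Proof of Lemma \ref{lem:drift}}\label{app:drift}

Drop the index $i$. Write $s=s_t$, $\sigma=\sigma_t(s)$ and $y=\pi_{-i,t}(s)$,
and form $Q$ from $h_t$. Since $d_t(s)\ge1/D$, we have $\alpha\le C\eta_t$. The
model therefore changes only at $s$, and by at most $C\eta_t$. Lowering the
temperature cannot increase $g$. Lemma~\ref{lem:sens}(c) thus gives
\[
g_{t+1}\le g_t+\alpha d_t(s)\big[Q(s,\sigma,b_t)-Q(s,\sigma,y)\big]+C\eta_t^2/\tau_t .
\]
As $Q$ is bounded, replacing $\alpha d_t(s)$ by $\eta_t$ costs at most
$C\eta_t\tau_t$. The two actions are conditionally independent, so
\[
\E_tQ(s,\sigma,b_t)=\E_t\big[r_t+\gamma h_t(s_{t+1})\big]+\Oc(\tau_t).
\]
By \eqref{eq:plug}, $Q(s,\sigma,y)=u_t(s)+\gamma h_t(s)-\tau_tH(\sigma)$.
Combining these facts,
\begin{equation}\label{eq:half}
\E_t\big[g_{t+1}-\gamma\eta_th_t(s_{t+1})\big]
\le Z_t+\eta_t\big(\E_tr_t-u_t(s)\big)+C\eta_t(\tau_t+\eta_t/\tau_t).
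\end{equation}
It remains to compare the left side with $\E_tZ_{t+1}$. We have
$\eta_t-\eta_{t+1}\le\eta_t/t$ and $1/t\le\tau_t\le1$. By
Lemma~\ref{lem:sens}(a),
\[
\|\eta_{t+1}h_{t+1}-\eta_th_t\|\le C\eta_t(1/t+\eta_t+\tau_t)
\le C\eta_t(\tau_t+\eta_t/\tau_t).
\]
This proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Put $G_t=u_{1,t}+u_{2,t}$ and $Z_t=Z_{1,t}+Z_{2,t}$. Then
$0\le\psi(\pi_t;s)\le G_t(s)\le C$. Since $\bar G_t=g_{1,t}+g_{2,t}$, we have
$|Z_t-\bar G_t|\le C/t$. Lemma~\ref{lem:sens}(a) gives
$\|G_{t+1}-G_t\|\le Ct^{-1/2}$.

For large $t$ the cap is inactive, so Lemma~\ref{lem:drift} applies to both
players. As $r_{1,t}+r_{2,t}=0$,
\[
\E_tZ_{t+1}\le Z_t-\frac ct\,G_t(s_t)+Ct^{-3/2}.
\]
Apply Lemma~\ref{lem:conv} with $\kappa=c$ and $\beta=1/2$, noting that $G_t$ is
a constant vector when $\gamma=1$. This gives the claims about $\psi$. By
Lemma~\ref{lem:sens}(a) with $\tau=0$, the function $\psi$ is continuous on the
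compact set $\Pi_1\times\Pi_2$. Hence, almost surely, every limit point of
$\pi_t$ is an equilibrium. \qed

\subsection{Proof of Theorem \ref{thm:one}}\label{app:one}

(a) For $\gamma=1$ we have $u_{i,t}(s)=g_{i,t}=Z_{i,t}+\Oc(1/t)$. Multiply the
inequality of Lemma~\ref{lem:drift} by $t$ to get
\[
t\,\E Z_{i,t+1}\le(t-1)\,\E Z_{i,t}+\E r_{i,t}+Ct^{-1/2}.
\]
Sum over $t\le T$ and use $Z_{i,T+1}\ge V_i^*(\pi_{-i,T+1};s)-C/T$.

\medskip\noindent(b) Dividing the inequality of Lemma~\ref{lem:drift} by $\eta_t$
gives
\[
\E\big[u_{i,t}(s_t)-r_{i,t}\big]\le t^{2/3}\big(\E Z_{i,t}-\E Z_{i,t+1}\big)+Ct^{-1/3}.
\]
Since $|Z_{i,t}|\le C$, summation by parts bounds the sum of the right side over
$t\le T$ by $CT^{2/3}$. Now use $u_{i,t}(s)\ge V_i^*(\pi_{-i,t};s)$. The statement
for two players follows by addition.

\medskip\noindent(c) Let $G_t(s)=\|\pi_{-i,t}(s)-y(s)\|_2^2$. Only the entry at
$s_t$ changes in round $t$. For large $t$ we have $\eta_t\le\alpha\le D\eta_t$, so
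\begin{equation}\label{eq:track}
\E_tG_{t+1}(s_t)\le(1-\alpha)^2G_t(s_t)+\alpha^2\le(1-\eta_t)G_t(s_t)+C/t^2 .
\end{equation}
Apply Lemma~\ref{lem:conv} with $Z_t=\bar G_t$, $\kappa=c/|\Sc|$ and $\beta=1$. \qed

\subsection{Proof of Theorem \ref{thm:unknown}}\label{app:unknown}

Define $G_t$ and $Z_t$ as in Appendix~\ref{app:main}, using the \emph{true} game.
Let $\mathcal E_t$ be the event that every triple $(s,a,b)$ has occurred before
round $t$ and that every row of $\hat P_t-P$ has $\ell_1$-norm at most $t^{-2/7}$.

We first bound the probability that $\mathcal E_t$ fails. Split the earlier
rounds into blocks of length $N$. Given the past, a block contains a given triple
with probability at least $\tau_t^2/(2A^2)$. By comparison with a binomial
variable and the Chernoff bound, every triple occurs at least $t^{5/7}/C$ times,
except with probability $Ce^{-t^{5/7}/C}$. The successive transitions from one
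triple can be realized as an i.i.d.\ sequence. After $n$ samples, the added
counts change the estimate by at most $2|\Sc|/n$ in $\ell_1$-norm. Hoeffding's
inequality and a union bound over $t^{5/7}/C\le n\le t$ give
\[
\Pr(\mathcal E_t^c)\le Cte^{-t^{1/7}/C}\le Ct^{-2}.
\]

On $\mathcal E_t$, the estimated model is within $t^{-2/7}$ of $m_i(\pi_{-i,t})$.
We check that it is regular for large $t$. Each true chain $M_x$ hits a given
state within $2D$ steps with probability at least $1/2$. By coupling, the
estimated chain does so with probability at least $1/2-Dt^{-2/7}\ge1/4$. Its
expected hitting times are therefore at most $8D$.

By Lemma~\ref{lem:sens}(b), the estimated response and occupancy are within
$Ct^{-2/7}/\tau_t=C\tau_t$ of the true ones. The estimated occupancy is at least
$1/(8D)$, and exploration moves the action distribution by at most $2\tau_t$. So
the hypotheses of Lemma~\ref{lem:drift} hold on $\mathcal E_t$ for large $t$.
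This event is determined before round $t$, and $Z_t$ is bounded. Hence
\[
\E_tZ_{t+1}\le Z_t-\frac ct\,G_t(s_t)+Ct^{-8/7}+C\one_{\mathcal E_t^c},\qquad
\E\|G_{t+1}-G_t\|\le Ct^{-1/7}.
\]
Apply Lemma~\ref{lem:conv} with $\kappa=c$ and $\beta=1/7$, and finish as in
Appendix~\ref{app:main}. \qed

\section{Proof in Section \ref{sec:fixed}}\label{app:fixed}

We prove Theorem~\ref{thm:fixed}. The model now contains the entropy of the
belief, which is not smooth at the boundary of the simplex. We therefore begin by
showing that beliefs are rarely near the boundary.

\medskip\noindent\textbf{Step 1: beliefs stay in the interior.} Since $q$ is
bounded, there is a constant $p_0>0$ such that every response gives each action
probability at least $p_0$. For each player let
\[
J_t(s)=\sum_b\big(p_0-\pi_{-i,t}(b|s)\big)_+^2 .
\]
The function $\phi(z)=(p_0-z)_+^2$ has a $2$-Lipschitz derivative, so
$\E\phi(X)\le\phi(\E X)+\mathrm{Var}(X)$. Moreover,
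$\phi((1-\alpha)z+\alpha z')\le(1-\alpha)^2\phi(z)$ whenever $z'\ge p_0$. Hence
$J_t$ satisfies \eqref{eq:track}.

Let $B_t$ be the event that some entry of $\pi_t$ is below $p_0/2$.
Lemma~\ref{lem:conv} and Markov's inequality give
\begin{equation}\label{eq:bad}
\Pr(B_t)\le Ct^{-\beta_0}\quad\text{for some }\beta_0\in(0,1],
\quad\text{with }\beta_0=1\text{ if }c\ge8N .
\end{equation}

\medskip\noindent\textbf{Step 2: the entropy term.} Fix $i$ and a large $t$.
Write
\[
s=s_t,\quad y=\pi_{-i,t}(s),\quad w=\sigma_{-i,t}(s),\quad
y'=(1-\alpha)y+\alpha e_{b_t},\quad \tilde y=\E_ty'=(1-\alpha)y+\alpha w .
\]
Concavity of $H$ and the inequality $\KL\le\chi^2$ give
\[
-\E_tH(y')=-H(\tilde y)+\E_t\KL(y'\|\tilde y)
\le-H(y)+\alpha\big(H(y)-H(w)\big)+\alpha^2\sum_b\frac{w(b)}{\tilde y(b)} .
\]
Outside $B_t$ the last term is at most $2\alpha^2/p_0$. On $B_t$ it is at most
$A\alpha$, because $\tilde y\ge\alpha w$. In both cases it is at most $C\zeta_t$,
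where $\zeta_t=t^{-2}+t^{-1}\one_{B_t}$.

Let $\delta_t$ be the distance between the models of player $i$ in rounds $t$ and
$t+1$. Outside $B_t$, all entries on the segment from $y$ to $y'$ are at least
$p_0/4$, so $\delta_t\le C/t$. In general
$0\le H(y')-(1-\alpha)H(y)\le\alpha\log(e/\alpha)$, so $\delta_t\le C(\log t)/t$.
With \eqref{eq:bad}, this gives
\begin{equation}\label{eq:delta}
\delta_t^2+\eta_t\delta_t\le C\zeta_t,\qquad \E\,\delta_t\le C/t .
\end{equation}

\medskip\noindent\textbf{Step 3: the drift.} Put $\sigma=\sigma_{i,t}(s)$. By
Lemma~\ref{lem:sens}(c), Step 2 and $\alpha d_{i,t}(s)=\eta_t$,
\[
\E_tg_{i,t+1}\le g_{i,t}
+\eta_t\big[Q_i(s,\sigma,w)-Q_i(s,\sigma,y)+\tau H(y)-\tau H(w)\big]+C\zeta_t .
\]
The Bellman equation now reads
$Q_i(s,\sigma,y)-\tau H(y)=u_{i,t}(s)+\gamma h_{i,t}(s)-\tau H(\sigma)$. Also,
$\|\eta_{t+1}h_{i,t+1}-\eta_th_{i,t}\|\le C\zeta_t$ by \eqref{eq:delta} and
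Lemma~\ref{lem:sens}(a). Rearranging as in \eqref{eq:half} gives
\[
\E_tZ_{i,t+1}\le Z_{i,t}+\eta_t\big[\E_tr_{i,t}+\tau H(\sigma_{i,t}(s))
-\tau H(\sigma_{-i,t}(s))-u_{i,t}(s)\big]+C\zeta_t .
\]
When we add the two players, the rewards and the entropies both cancel. By
\eqref{eq:bad} and \eqref{eq:delta}, Lemma~\ref{lem:conv} applies to
$G_t=\psi_\tau(\pi_t;\cdot)$ with $\kappa=c$ and $\beta=\beta_0$. Thus
$\|G_t\|\to0$ almost surely, and $\E\|G_t\|\le C/t$ if $c\ge8N$.

\medskip\noindent\textbf{Step 4: from the gap to the policies.} The function
$\psi_\tau$ is continuous on a compact set. By Step 3, some $\pi^*$ therefore
satisfies $\psi_\tau(\pi^*;\cdot)=0$. In the notation of
Appendix~\ref{app:sens}, any policy $x$ satisfies
\[
F_x(s)+(M_xh)(s)=g+h(s)-\tau\KL(x(s)\|\sigma(s)).
\]
Apply this to the model $m_i(\pi_{-i}^*)$ and average with $d^x$, whose entries
are at least $1/D$. Since $(d^x)^\top F_x$ is the value of $x$ averaged over
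initial states, we get
\begin{equation}\label{eq:kl}
g_i(\pi^*)-\bar V_{i,\tau}^{x,\pi_{-i}^*}
=\tau\sum_sd^x(s)\,\KL\big(x(s)\,\|\,\sigma_i^*(s)\big),
\end{equation}
where $\sigma_i^*$ is the response to $\pi_{-i}^*$. At $x=\pi_i^*$ the left sides
for $i=1,2$ sum to zero. Hence both vanish, and $\pi_i^*=\sigma_i^*$.

For any $\pi$, the zero-sum property gives
$g_{-i}(\pi)\ge-\bar V_{i,\tau}^{\pi_i,\pi_{-i}^*}$. Sum over $i$, and use
$g_1(\pi^*)+g_2(\pi^*)=0$, equation \eqref{eq:kl} and Pinsker's inequality. This
yields
\[
\max_s\psi_\tau(\pi;s)\ge g_1(\pi)+g_2(\pi)\ge\frac{\tau}{2D}\sum_i\|\pi_i-\pi_i^*\|^2 .
\]
This proves that $\pi^*$ is unique and gives the claims about $\pi_t$.

Finally, all entries of $\pi^*$ are at least $p_0$, so
$|H(z)-H(\pi_{-i}^*(s))|\le C\|z-\pi_{-i}^*(s)\|_1$ for every distribution $z$.
Lemma~\ref{lem:sens}(b) then gives
$\|\sigma_{i,t}-\pi_i^*\|\le C\|\pi_{-i,t}-\pi_{-i}^*\|$, and the claims about
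$\sigma_t$ follow. \qed

\end{document}
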